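\documentclass[11pt]{article}
\usepackage{amsmath, amssymb}

\newcommand{\qed}{\rule{7pt}{7pt}}
\newcommand{\proofof}[1]{\smallskip\par\noindent{\sl Proof of #1}:\enspace}
\newenvironment{proof}{\noindent {\it Proof\/}:}{$\qed$ \medskip}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\LP}{\mathrm{LP}}
\newcommand{\F}{\mathbb{F}_2}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Beating the LP Ratio is NP-Hard for Implicit Instances of MAX SAT and of Every Finite CSP}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Simple greedy and LP rounding algorithms approximate MAX SAT within $\frac34$, and semidefinite programming does better. We show that this advantage disappears when the formula is exponentially large and given implicitly, by efficient procedures that sample a random clause and a random clause containing a given variable. Such formulas arise when several decisions must be made from different views of a random input. The same holds for every finite constraint satisfaction problem. If $\alpha$ is the integrality ratio of its basic linear program, then implicit instances have a randomized $(\alpha-\eps)$-approximation algorithm, and approximating their value within $\alpha+\eps$ is NP-hard. The Unique Games Conjecture is not used. In fact, for \emph{every} fixed instance $I$, it is NP-hard to tell whether a succinctly described lift of $I$ has optimum near the LP value of $I$ or near the integer optimum of $I$. For MAX SAT and for all Boolean problems of arity two, the threshold is the same in a stochastic model in which each decision sees all but a constant number of the random bits.
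\end{abstract}

\section{Introduction}

In the maximum satisfiability problem (MAX SAT) we are given weighted clauses over Boolean variables, and we seek an assignment that satisfies as much weight as possible. It is the prototype of a maximum constraint satisfaction problem (CSP), in which the variables range over a finite set and the clauses are replaced by constraints from a fixed family. An $\alpha$-approximation algorithm runs in polynomial time and obtains, in expectation, at least $\alpha$ times the optimum.

Yannakakis \cite{Yan94} and Goemans and Williamson \cite{GW94} reached the ratio $\frac34$ for MAX SAT with linear programming. Poloczek and Schnitger \cite{PS11}, Van Zuylen \cite{vZ11}, and Buchbinder, Feldman, Naor, and Schwartz \cite{BFNS12} reached it with randomized greedy algorithms. Poloczek, Williamson, and Van Zuylen \cite{PWZ13}, whose note is our starting point, unified the last two of these. They also derived a deterministic rounding that satisfies weight $\frac12\LP+\frac14W$, where $\LP$ is the value of the linear program and $W$ is the total weight.

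The ratio $\frac34$ is the best possible in several restricted models of computation. Lalani \cite{Lal26} shows this for online algorithms with full clause information. For every CSP, Yoshida \cite{Yos11} shows that the ratio of the basic LP is optimal for algorithms that make few oracle queries, and Ghosh and Tulsiani \cite{GT18} show that it is optimal for low levels of the Sherali--Adams hierarchy. Unrestricted algorithms do better. Semidefinite programming gives $\frac56$ for MAX SAT \cite{Den26}, and the best hardness bound is $0.8734$ under the Unique Games Conjecture \cite{BHPZ26}. Under the same conjecture, Raghavendra \cite{Rag08} proves that a semidefinite program is optimal for every CSP.

The simple algorithms have one advantage, however: they decide each variable from the clauses around it, whereas a semidefinite program is solved on the whole formula. This matters when the formula is too large to write down. Suppose that several agents each see part of a random input, that each sets a variable, and that the team is paid for the constraints it satisfies \cite{PT82}. A joint strategy is an assignment to an instance with one variable for every agent and every possible view. The instance is exponentially large, but in many cases it is easy to sample a constraint, and to sample a constraint containing a given variable. We call such instances \emph{implicit}. An algorithm may inspect the description of the instance in any way it likes, so none of the lower bounds for restricted models applies. Can it beat the linear program?

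We show that it cannot, for any finite CSP, unless $\mathrm{NP}\subseteq\mathrm{BPP}$. Fix any instance $I$. We consider implicit instances, called cube lifts, in which each variable of $I$ is replaced by one copy for each point of a hypercube. The optimum of a lift always lies between the optimum of $I$ and the LP value of $I$. Our main result, Theorem \ref{thm:hard}, is that it is NP-hard to distinguish the two ends of this interval, up to any constant $\eps>0$. We complement it with an algorithm that comes within $\eps$ of the LP ratio on all implicit instances. The approximation threshold of every finite CSP on implicit instances is therefore its LP ratio. It is $\frac34$ for MAX SAT and $\frac12$ for MAX CUT. For conjunctions of $k$ literals it is $2^{1-k}$ \cite{Tre98}, although explicit instances admit $\Omega(k/2^k)$ \cite{CMM09}. On cube lifts of a CNF formula, an optimal approximation algorithm is to ignore the lift and run the rounding algorithm of \cite{PWZ13} on the formula itself.

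The closest earlier result we know is due to Cleve, Gavinsky, and Jain \cite{CGJ09}. They give NP a two-prover proof system with completeness $1-\eps$ and soundness $\frac12+\eps$ in which the verifier checks the parity of two bits. A parity is a pair of clauses, so the hardness of beating $\frac34$ for general implicit MAX SAT can be read off their construction. There the honest provers produce a shared bit or its complement. A general LP solution asks for arbitrary marginals and an arbitrary joint distribution on each constraint, and this is what our reduction supplies. We also adapt their idea to a stochastic model in which every decision sees all but a constant number of the random bits. In that model we determine the threshold for MAX SAT and for all Boolean CSPs of arity two.

The idea of the reduction is as follows. An LP solution attaches to each constraint a list of $M$ local assignments, and a variable sees the same multiset of values in the lists of all its constraints. Give every entry of the list a random tag, and show each agent its own values together with their tags, in a way that does not reveal the constraint. If all agents pick the entry with the smallest tag, they earn exactly the LP value. We now corrupt the tags with noise built from a linear code. If the code has a light nonzero codeword, then one parity of each tag survives the noise, and agents who know it can still agree on an entry. If the code has no light codeword, then no function of the tags survives, and the agents can do no better than to act independently. Deciding which case holds is NP-hard. Agreeing on a sample through shared priorities is a standard device \cite{Bro97,KT02}, as is the link between codes and Cayley graphs \cite{AR94}. Planting an LP solution in a lift of a gap instance is also the starting point of \cite{Yos11,GT18}.

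Section \ref{sec:notation} gives definitions. Section \ref{sec:hard} contains the reduction, and Section \ref{sec:alg} the matching algorithm. Section \ref{sec:coins} treats decisions that miss only a few random bits. Section \ref{sec:conc} lists open questions.

\section{Notation}
\label{sec:notation}

A \emph{finite CSP} is a finite set $\Gamma$ of rational-valued functions $f:[q]^r\to[0,1]$ with $r\le k$, none of them identically zero. A \emph{constraint} $C=(f,v_1,\ldots,v_r)$ applies some $f\in\Gamma$ to distinct variables. We scale the weights to sum to 1, so an \emph{instance} $I$ is a probability distribution on constraints over a finite set of variables. The \emph{value} of an assignment $x$ is $E_C[f(x_{v_1},\ldots,x_{v_r})]$, and $\OPT(I)$ is the largest value. In MAX SAT we allow clauses of any length.

Let $y$ give each variable $v$ a distribution $y_v$ on $[q]$. Let $\ell_C(y)$ be the maximum of $E_{a\sim\mu}[f(a)]$ over distributions $\mu$ on $[q]^r$ with marginals $y_{v_1},\ldots,y_{v_r}$. The \emph{basic linear program} is
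$$\LP(I)=\max_y E_C[\ell_C(y)].$$
For a clause, $\ell_C(y)$ is the minimum of 1 and the sum of the probabilities of its literals, so this is the usual relaxation of MAX SAT. The \emph{LP ratio} and the \emph{LP curve} of $\Gamma$ are
$$\alpha_\Gamma=\inf_I\frac{\OPT(I)}{\LP(I)},\qquad \beta_\Gamma(c)=\inf\{\OPT(I):\LP(I)\ge c\}.$$
The curve is nondecreasing, and $\beta_\Gamma(c)\ge\alpha_\Gamma c$.

In an \emph{implicit instance}, the variables are named by strings and the input consists of two sampling circuits. The first draws a random constraint. The second, given a variable $v$, draws a random constraint conditioned on containing $v$. An algorithm for implicit instances receives the input and the name of a variable, and returns a value for that variable in polynomial time. The runs for different variables have private coins and may also share a random string. The algorithm is judged by the expected value of the resulting assignment. As usual, we ignore the exponentially small errors incurred in sampling rational probabilities with fair coins.

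A \emph{symmetry} of $\F^N$ is a map that permutes the coordinates and then adds a fixed vector. A \emph{cube lift} $J$ of an instance $I$ is given by a dimension $N$ and, for each constraint $C=(f,v_1,\ldots,v_r)$ of $I$, an explicit nonempty list of $r$-tuples of symmetries. The variables of $J$ are the pairs $(v,u)$ with $u\in\F^N$. To draw a constraint of $J$, we draw $C$ from $I$, a uniform tuple $(\sigma_1,\ldots,\sigma_r)$ from its list, and a uniform $u\in\F^N$, and we output
$$\big(f,(v_1,\sigma_1(u)),\ldots,(v_r,\sigma_r(u))\big).$$
One can think of $v_i$ as an agent who sees $\sigma_i(u)$ and is not told $C$.

A cube lift is an implicit instance. To sample a constraint containing $(v,u')$, draw $C$ conditioned on containing $v$, say as $v_i$, draw a tuple from its list, and set $u=\sigma_i^{-1}(u')$.

\section{The Reduction and its Analysis}
\label{sec:hard}

We begin by locating the optimum of a lift.

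\begin{lemma}\label{lem:sandwich}
If $J$ is a cube lift of $I$, then $\OPT(I)\le\OPT(J)\le\LP(I)$.
\end{lemma}

\begin{proof}
An assignment for $I$ gives an assignment for $J$ of the same value, by ignoring $u$. Conversely, given an assignment $x$ for $J$, let $y_v$ be the distribution of $x_{(v,u)}$ for uniform $u$. Symmetries are bijections, so conditioned on $C$ the tuple $(x_{(v_i,\sigma_i(u))})_i$ has marginals $y_{v_i}$. Its expected payoff is therefore at most $\ell_C(y)$.
\end{proof}

For a CNF formula $I$, the deterministic algorithm of \cite[Section 4]{PWZ13} finds an assignment of value at least $\frac12\LP(I)+\frac14$. By the lemma, this is at least $\frac34\OPT(J)$ for every cube lift $J$. Here it is essential that their guarantee is relative to the linear program.

The source of hardness is the following lemma, whose proof we postpone.

\begin{lemma}\label{lem:noise}
For every constant $\eta\in(0,\frac13]$, given a list $B$ of vectors in $\F^n$, it is NP-hard to distinguish the following cases, where $b$ is uniform in $B$.
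\begin{description}
\item[Yes:] Some nonzero $w\in\F^n$ has $\Pr_b[\ip{b}{w}=1]\le\eta$.
\item[No:] Every nonzero $w\in\F^n$ has $|E_b[(-1)^{\ip{b}{w}}]|\le\eta$.
\end{description}
\end{lemma}

Fix an instance $I$ with rational weights. Take a rational optimal solution of its linear program, consisting of the distributions $y_v$ and a distribution $\mu_C$ for each constraint. Let $M$ be a common denominator. Then $y_v$ is the uniform distribution on a list of values $\phi_v(1),\ldots,\phi_v(M)$, and $\mu_C$ is the uniform distribution on a list of tuples $a^C(1),\ldots,a^C(M)$. For $C=(f,v_1,\ldots,v_r)$, the $i$th entries of these tuples form the same multiset as the list $\phi_{v_i}$. Hence there are permutations $\pi_{C,i}$ of $[M]$ with
\begin{equation}\label{eq:perm}
\phi_{v_i}(\pi_{C,i}(j))=a^C(j)_i\qquad\mbox{for all } j\in[M].
\end{equation}

Given $B$ and a constant $h$, we build a cube lift $J$. A \emph{tag} is a tuple of $h$ vectors in $\F^n$. We take $N=Mhn$, and view a point $u\in\F^N$ as a row of $M$ slots holding tags $u_1,\ldots,u_M$. For a permutation $\pi$ of $[M]$, let $\pi u$ be the point that holds $u_j$ in slot $\pi(j)$. A \emph{noise vector} is a point of $\F^N$ obtained by choosing each of its $Mh$ vectors from the list $B$. The list for $C$ consists of the tuples
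$$\sigma_i(u)=\pi_{C,i}u+z_i\qquad(i=1,\ldots,r),$$
one for each choice of noise vectors $z_1,\ldots,z_r$. It has at most $|B|^{kMh}$ entries, so $J$ can be written down in polynomial time. In a uniformly chosen entry, all the vectors making up $z_1,\ldots,z_r$ are independent and uniform in $B$.

\begin{lemma}\label{lem:yes}
In the Yes case, $\OPT(J)\ge\LP(I)-M^22^{-h}-kMh\eta$.
\end{lemma}

\begin{lemma}\label{lem:no}
In the No case, $\OPT(J)\le\OPT(I)+kq\eta$.
\end{lemma}

We first deduce the main theorem from the three lemmas.

\begin{theorem}\label{thm:hard}
Fix any instance $I$, with rational weights, of any finite CSP, and fix $\eps>0$. Given a cube lift $J$ of $I$, it is NP-hard to distinguish $\OPT(J)\ge\LP(I)-\eps$ from $\OPT(J)\le\OPT(I)+\eps$.
\end{theorem}

\begin{proof}
The number $M$ depends only on $I$. Choose $h$ with $M^22^{-h}\le\eps/2$. Then choose $\eta\le\frac13$ with $kMh\eta\le\eps/2$ and $kq\eta\le\eps$. By Lemmas \ref{lem:yes} and \ref{lem:no}, the construction maps the two cases of Lemma \ref{lem:noise} to the two cases of the theorem.
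\end{proof}

\proofof{Lemma \ref{lem:yes}}
Let $w$ be the vector of the Yes case. The \emph{priority} of a tag is the string of its $h$ inner products with $w$, read as an integer. Assign to the variable $(v,u)$ the value $\phi_v(j)$, where $j$ is the slot of $u$ holding the tag of least priority. Ties are broken arbitrarily.

Condition on $C$, and consider the random $u$ and $z_1,\ldots,z_r$ that define a constraint of $J$. Since $w\ne0$, the priorities of $u_1,\ldots,u_M$ are independent and uniform. Let $j^*$ be the index of the least one, with ties broken at random. Then $j^*$ is uniform in $[M]$, so $a^C(j^*)$ has distribution $\mu_C$.

Two of the priorities are equal with probability at most $M^22^{-h}$. One of the at most $kMh$ vectors in $z_1,\ldots,z_r$ has inner product 1 with $w$ with probability at most $kMh\eta$. Suppose that neither happens. Then the noise changes no priority, so the least priority in $\sigma_i(u)$ is in slot $\pi_{C,i}(j^*)$. By (\ref{eq:perm}), the variables of the constraint receive exactly the tuple $a^C(j^*)$. Payoffs lie in $[0,1]$, so averaging over $C$ proves the lemma.
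\qed

\proofof{Lemma \ref{lem:no}}
For $g:\F^N\to\mathbb{R}$, let $Tg(u)=E_z[g(u+z)]$, where $z$ is a random noise vector. A character of $\F^N$ is indexed by $Mh$ vectors $w_s\in\F^n$. It is an eigenfunction of $T$ with eigenvalue $\prod_sE_b[(-1)^{\ip{b}{w_s}}]$. Unless all the $w_s$ are zero, this has absolute value at most $\eta$. By the Cauchy--Schwarz inequality and Parseval's identity, every $g$ with values in $[0,1]$ therefore satisfies
\begin{equation}\label{eq:mix}
E_u\big|Tg(u)-E[g]\big|\le\eta.
\end{equation}

Fix an assignment $x$ for $J$. Let $p_v$ be the distribution of $x_{(v,u)}$ for uniform $u$. Let $p_{v,u}$ be the distribution of $x_{(v,u+z)}$ for fixed $u$ and random $z$. Applying (\ref{eq:mix}) to the indicator of each of the $q$ values gives $E_u\|p_{v,u}-p_v\|_1\le q\eta$.

Conditioned on $C$ and $u$, the noise vectors $z_1,\ldots,z_r$ are independent. So the variables of the constraint take independent values, with distributions $p_{v_i,\pi_{C,i}u}$. Replacing these one at a time by $p_{v_i}$ changes the expected payoff by at most $\sum_i\|p_{v_i,\pi_{C,i}u}-p_{v_i}\|_1$. Each point $\pi_{C,i}u$ is uniform, so this sum has expectation at most $kq\eta$. After the replacement, what remains is the expected value in $I$ of the assignment that draws each $v$ independently from $p_v$. That is at most $\OPT(I)$.
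\qed

\medskip

It remains to produce the noise.

\proofof{Lemma \ref{lem:noise}}
Austrin and Khot \cite{AK14}, strengthening Dumer, Micciancio, and Sudan \cite{DMS03}, give a deterministic reduction showing that minimum distance is hard to approximate even for codes of constant relative distance. That is, there are constants $\gamma,\rho_0>0$ for which the following is NP-hard: given a binary linear code and a number $\rho\ge\rho_0$, distinguish relative distance at most $\rho$ from relative distance at least $(1+\gamma)\rho$.

Relative distance is multiplicative under tensor products. Taking a constant tensor power, we may replace $1+\gamma$ by $K=\lceil\eta^{-1}\ln(1/\eta)\rceil$, at the price of a smaller constant $\rho_0$. We may assume $K\rho\le1$, since otherwise the second case is impossible. In particular $\rho\le\eta$.

Choose a basis of the code, and write its codewords as $(\ip{a_1}{w},\ldots,\ip{a_m}{w})$ for $w\in\F^n$. Let $\omega(w)$ be the fraction of ones in this codeword. The relative distance is the minimum of $\omega(w)$ over $w\ne0$. Let $t=\lceil\eta/\rho\rceil$, which is bounded by a constant. Let $B$ list all $(2m)^t$ sums $\xi_1a_{i_1}+\cdots+\xi_ta_{i_t}$ with $\xi_j\in\F$ and $i_j\in[m]$.

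If some $w\neq 0$ has $\omega(w)\le\rho$, then $\Pr_b[\ip{b}{w}=1]\le t\rho/2\le(\eta+\rho)/2\le\eta$. If every $w\ne0$ has $\omega(w)\ge K\rho$, then for all such $w$,
$$0\le E_b[(-1)^{\ip{b}{w}}]=(1-\omega(w))^t\le e^{-K\eta}\le\eta.$$
\qed

\section{A Matching LP Rounding Algorithm}
\label{sec:alg}

A general implicit instance does not come with a small base instance on which to solve the linear program. We instead evaluate a near-optimal solution one variable at a time. We run a constant number of Frank--Wolfe steps \cite{FW56} and estimate each gradient by recursive sampling. Yoshida \cite{Yos11} solves and rounds the basic LP locally on instances of bounded degree, and Cetin, Chen, and Goldberg \cite{CCG25} use recursive sampling of gradients for multistage packing problems. We give a full proof because we need arbitrary degrees and weights.

Call a constraint \emph{short} if it has at most $k$ variables. In an instance of $\Gamma$ every constraint is short; the distinction is needed only for MAX SAT. Let $L(y)$ be the expectation of $\ell_C(y)$, with the constraints that are not short counted as 0.

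\begin{lemma}\label{lem:solve}
Fix $k$, $q$ and $\delta\in(0,1)$. For implicit instances whose constraints have at most $D$ variables, there is a randomized procedure $A(v)$, returning an element of $[q]$, whose output distributions $y_v$ satisfy
$$L(y)\ge\max_{y'}L(y')-4\delta.$$
The number of samples it draws is polynomial in $D$ and independent of the number of variables.
\end{lemma}

We show how to round before proving the lemma. We will use the inequality
\begin{equation}\label{eq:lip}
|\ell_C(y)-\ell_C(y')|\le\frac12\sum_{v\in C}\|y_v-y'_v\|_1.
\end{equation}
To see it, draw a tuple from the best distribution for $y$, and pass each coordinate through an optimal coupling of $y_v$ with $y'_v$. The new tuple has marginals $y'_v$, and the right-hand side bounds the probability that it differs from the old one.

\begin{theorem}\label{thm:alg}
For every fixed $\eps>0$ there are randomized polynomial-time algorithms for implicit instances $I$ with expected value at least
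\begin{enumerate}
\item[(a)] $\beta_\Gamma(\LP(I)-\eps)-\eps$, for any fixed finite CSP $\Gamma$;
\item[(b)] $\frac12\LP(I)+\frac14-\eps$, for MAX SAT with clauses of any length.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\delta=\eps/5$. For (a) we merge variables with similar fractional values, as in \cite{RS09,Yos11}. The \emph{label} of $v$ is a pair consisting of the empirical distribution $\hat y_v$ of $\lceil k^2q/\delta^2\rceil$ calls to $A(v)$, and one of $\lceil k^2/\delta\rceil$ colors, chosen uniformly. Different variables choose their labels independently. There are constantly many labels, and $E\|\hat y_v-y_v\|_1\le\delta/k$.

Define an instance $I'$ whose variables are the labels. To draw a constraint, draw one from $I$ and replace its variables by their random labels, conditioned on the colors being distinct. Giving each label its own empirical distribution is an LP solution for $I'$. By (\ref{eq:lip}) and Lemma \ref{lem:solve}, $\LP(I')\ge\LP(I)-5\delta$. Hence $\OPT(I')\ge\beta_\Gamma(\LP(I)-\eps)$.

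The instance $I'$ has constantly many assignments, and we can sample its constraints. Using the shared random string, we draw a large constant number of them and pick the assignment $\theta$ that is best on the sample. Its expected value in $I'$ is at least $\OPT(I')-\delta$. Each variable of $I$ now returns $\theta$ of its label. Two variables of a constraint get the same color with probability at most $\delta$, so the expected value in $I$ is at least $\OPT(I')-2\delta$.

For (b), take $k=4$. Each variable returns $A(v)$ with probability $\frac12$, and a fair coin otherwise. This is the linear rounding function of \cite{GW94}: a literal of fractional value $s$ is true with probability $\frac14+\frac s2$. By the arithmetic-geometric mean inequality, a clause of length $j$ with $\ell_C(y)=z$ fails with probability at most $(\frac34-\frac{z}{2j})^j$. This is convex in $z$, and for $j\le4$ it is at most $\frac34$ at $z=0$ and at most $\frac14$ at $z=1$. So a short clause holds with probability at least $\frac14+\frac z2$. A longer clause holds with probability at least $1-(\frac34)^5>\frac34$. If the longer clauses have total weight $W'$, the expected value is at least
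$$\frac14+\frac12\big(L(y)+W'\big)\ge\frac14+\frac12\LP(I)-2\delta.$$
The clause length $D$ is at most the size of the input, so the running time is polynomial.
\end{proof}

\begin{corollary}\label{cor:threshold}
For every finite CSP $\Gamma$ and every $\eps>0$, implicit instances have a randomized $(\alpha_\Gamma-\eps)$-approximation algorithm. Even on cube lifts, approximating the value within $\alpha_\Gamma+\eps$ is NP-hard, and there is no randomized $(\alpha_\Gamma+\eps)$-approximation algorithm unless $\mathrm{NP}\subseteq\mathrm{BPP}$. The same statements hold for MAX SAT with $\frac34$ in place of $\alpha_\Gamma$.
\end{corollary}

\begin{proof}
A random assignment shows that $\OPT$ is at least a positive constant, so the additive errors in Theorem \ref{thm:alg} can be made multiplicative.

For hardness, we may assume $\alpha_\Gamma+\eps\le1$. Choose $I$ with $\OPT(I)\le(\alpha_\Gamma+\eps/2)\LP(I)$; by continuity its weights can be taken rational. For MAX SAT, take the four clauses of length two on two variables, for which $\LP(I)=1$ and $\OPT(I)=\frac34$. Apply Theorem \ref{thm:hard} with error $\eps'=\eps\,\LP(I)/8$. In the first case $(\alpha_\Gamma+\eps)\OPT(J)\ge\OPT(I)+3\eps'$, while in the second $\OPT(J)\le\OPT(I)+\eps'$. An approximation of the value separates the two cases. So does an approximation algorithm, since we can estimate its expected value by running it repeatedly on the variables of a random constraint.
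\end{proof}

\proofof{Lemma \ref{lem:solve}}
We first smooth the objective. Norms without a subscript are Euclidean. Let $K=kq/\delta$. For a short constraint $C$, write $y_C$ for the tuple of distributions of its variables, and let
$$\psi_C(y)=\max_z\big(\ell_C(z)-K\|y_C-z\|^2\big),$$
where $z$ ranges over such tuples. For the other constraints let $\psi_C=0$. Let $F(y)=E_C[\psi_C(y)]$, and let $F^*$ be the maximum of $F$.

The function $\psi_C$ is the Moreau envelope of the concave function $\ell_C$. It is therefore concave and differentiable, its gradient is $2K(z-y_C)$ for the maximizing $z$, and the gradient is $2K$-Lipschitz. By (\ref{eq:lip}), $\ell_C$ is $\frac12\sqrt{kq}$-Lipschitz, so $\ell_C\le\psi_C\le\ell_C+kq/(16K)$. Thus $L\le F\le L+\delta$. We also have $0\le F\le1$. Two tuples of at most $k$ distributions are at squared distance at most $2k$, so for all $y$, $s$ and $\tau\in[0,1]$,
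\begin{equation}\label{eq:smooth}
F((1-\tau)y+\tau s)\ge F(y)+\tau\ip{\nabla F(y)}{s-y}-2kK\tau^2.
\end{equation}
The block of $\nabla F(y)$ belonging to $v$ is $d_vg_v$, where $d_v=\Pr[v\in C]$ and $g_v=E[\nabla_v\psi_C(y)\mid v\in C]$. Note that $\sum_vd_v\le D$.

Let $\tau=\delta/(2kK)$ and $m=\lceil100kK^2D^2/\delta^2\rceil$. We define procedures $A_0,A_1,\ldots$, and write $y^i$ for the output distributions of $A_i$. The procedure $A_0$ returns a uniform value. With probability $1-\tau$, the procedure $A_{i+1}(v)$ returns $A_i(v)$. Otherwise it does the following.
\begin{enumerate}
\item Draw $m$ constraints containing $v$.
\item For each short one, estimate $y^i_C$ by $m$ calls to $A_i$ on each of its variables, and evaluate $\nabla_v\psi_C$ at the estimate. For each of the others use the zero vector.
\item Average these $m$ vectors to obtain $\hat g_v$, and return an $a\in[q]$ maximizing $\hat g_v(a)$.
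\end{enumerate}
Evaluating a gradient is a convex quadratic program of constant size. If $s_v$ is the distribution of the value returned in step 3, then $y^{i+1}=(1-\tau)y^i+\tau s$.

Each estimate of $y^i_C$ has expected error at most $\sqrt{k/m}$, and each vector $\nabla_v\psi_C$ has norm at most $2\sqrt2K$. Hence, with $g_v$ taken at $y^i$,
$$E\|\hat g_v-g_v\|\le2K\sqrt{k/m}+2\sqrt2K/\sqrt m\le5K\sqrt{k/m}\le\frac{\delta}{2D}.$$
It follows that $\ip{g_v}{s_v}\ge\max_ag_v(a)-\delta/D$. Multiplying by $d_v$, summing over $v$, and using the concavity of $F$, we get
$$\ip{\nabla F(y^i)}{s-y^i}\ge F^*-F(y^i)-\delta.$$
Together with (\ref{eq:smooth}), this gives
$$F^*-F(y^{i+1})\le(1-\tau)\big(F^*-F(y^i)\big)+2\tau\delta.$$
For $R=\lceil\tau^{-1}\ln(1/\delta)\rceil$ we obtain $F(y^R)\ge F^*-3\delta$, and so $L(y^R)\ge\max L-4\delta$. We take $A=A_R$. A call to $A_{i+1}$ draws at most $m$ constraints and makes at most $km^2$ calls to $A_i$. Since $R$ is a constant, the total is polynomial in $D$.
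\qed

\section{Decisions that Miss a Few Coins}
\label{sec:coins}

In a cube lift each agent has a scrambled view of the random input. We now show that for MAX SAT a much milder loss of information has the same effect.

In a \emph{guarded instance}, nature flips $n$ fair coins $u\in\F^n$. There is an explicit list of Boolean \emph{decisions}. Each decision has a set of coins that it sees, and may be any function of those coins. There is also an explicit list of weighted constraints on the decisions. Each constraint has a \emph{guard}, which prescribes the outcomes of some coins, and the constraint is present only when its guard holds. The value of a strategy is the expected payoff from the constraints that are present, divided by their expected weight. Dependency sets of this kind are used in dependency stochastic satisfiability \cite{LJ21}.

A guarded instance is an implicit instance whose variables are the pairs of a decision and a view. To sample a constraint containing such a pair, choose a listed constraint on that decision with probability proportional to its weight times the conditional probability of its guard given the view. Then complete the coins subject to the view and the guard. So Theorem \ref{thm:alg} applies.

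Call an LP solution $(y,\mu)$ of a Boolean instance \emph{symmetric} if every $y_v$ is a point mass or uniform, and every $\mu_C$ is unchanged by flipping all of its uniform variables at once. The reduction below adapts the linear encoding of \cite{CGJ09}.

\begin{theorem}\label{thm:coins}
Fix a Boolean instance $I$ with rational weights that has a symmetric optimal LP solution, and fix $\eps>0$. There is a constant $K$ such that it is NP-hard to distinguish optimum at least $\LP(I)-\eps$ from optimum at most $\OPT(I)+\eps$, for guarded instances that use only the functions of $I$, in which each decision sees all but $K$ coins and each guard mentions at most $K$ coins.
\end{theorem}

\begin{proof}
The symmetric optimal solution can be taken rational. Let $\phi_v:\F\to\F$ be the identity if $y_v$ is uniform, and the constant value of $y_v$ otherwise. If $(c_1,\ldots,c_r)\sim\mu_C$, then for each fixed $s\in\F$ the tuple $(\phi_{v_i}(c_i+s))_i$ also has distribution $\mu_C$.

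By H\aa stad \cite{Has01}, for every $\eta>0$ it is NP-hard to decide whether a system of equations $\ip{a}{w}=b$ over $\F$, each with three unknowns, has a $1-\eta$ fraction simultaneously satisfiable or at most a $\frac23$ fraction. Choose $t$ with $k(\frac23)^{t/2}\le\eps$, and take $\eta\le\eps/(kt)$. We use one coin for each unknown. For a tuple $e=((a_1,b_1),\ldots,(a_t,b_t))$ of equations, let $S_e$ be the set of at most $3t$ coins they involve.

We create a decision $(v,e,z,c)$ for each variable $v$ of $I$, each tuple $e$, each $z\in\F^{S_e}$ and each $c\in\F$. It sees all the coins outside $S_e$. A strategy is thus a family of functions $X_{v,e}:\F^n\times\F\to\{0,1\}$. Here $X_{v,e}(u,c)$ is the value of the decision $(v,e,u|_{S_e},c)$ when it sees the rest of $u$.

Given the coins $u$, generate a constraint as follows. Draw $C=(f,v_1,\ldots,v_r)$ from $I$ and $(c_1,\ldots,c_r)$ from $\mu_C$. Independently for each $i$, draw a uniform tuple $e_i=((a_j,b_j))_{j\le t}$ and uniform bits $\xi_1,\ldots,\xi_t$, and let
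$$(u'_i,c'_i)=(u,c_i)+\sum_{j=1}^t\xi_j(a_j,b_j).$$
Apply $f$ to the decisions $(v_i,e_i,u'_i|_{S_{e_i}},c'_i)$. Since $u'_i$ agrees with $u$ outside $S_{e_i}$, the $i$th decision takes the value $X_{v_i,e_i}(u'_i,c'_i)$.

For fixed random choices, the constraint depends only on the at most $K=3kt$ coins in $\bigcup_iS_{e_i}$. We list one constraint for each outcome of the random choices and each setting of these coins. The setting is its guard, and the probability of the outcome is its weight. The list has polynomial length, and for every $u$ the constraints present have total weight 1.

Suppose that $w$ satisfies a $1-\eta$ fraction of the equations, and let $X_{v,e}(u,c)=\phi_v(c+\ip{u}{w})$. With probability at least $1-kt\eta$, all the sampled equations hold at $w$. In that case $c'_i+\ip{u'_i}{w}=c_i+\ip{u}{w}$ for every $i$. The tuple $(\phi_{v_i}(c_i+\ip{u}{w}))_i$ has distribution $\mu_C$, so the value is at least $\LP(I)-\eps$.

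Now suppose that no $w$ satisfies more than $\frac23$ of the equations, and fix any strategy. Let
$$G_v(u,c)=E_{e,\xi}\Big[X_{v,e}\Big((u,c)+\sum_j\xi_j(a_j,b_j)\Big)\Big]=p_v(u)+(-1)^cH_v(u),$$
where $p_v(u)\in[0,1]$ is the average over $c$. Averaging over $\xi$ preserves the character $(-1)^{\ip{u}{w}+c}$ if $w$ satisfies every equation of $e$, and annihilates it otherwise. Hence
$$\widehat H_v(w)=E_e\big[\mathbf{1}\{w\mbox{ satisfies }e\}\,\widehat X_{v,e}(w,1)\big].$$
By the Cauchy--Schwarz inequality, $\widehat H_v(w)^2\le(\frac23)^tE_e[\widehat X_{v,e}(w,1)^2]$. Summing over $w$ gives $E_u|H_v(u)|\le(\frac23)^{t/2}$.

Conditioned on $u$, $C$ and $c_1,\ldots,c_r$, the decisions in the constraint are independent bits with means $G_{v_i}(u,c_i)$. Replacing these means by $p_{v_i}(u)$ changes the value by at most $k(\frac23)^{t/2}\le\eps$. For each $u$, what remains is the expected value in $I$ of an independent random assignment, which is at most $\OPT(I)$.
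\end{proof}

\begin{corollary}
For MAX SAT and for every finite Boolean CSP of arity at most two, Corollary \ref{cor:threshold} holds with cube lifts replaced by guarded instances in which each decision misses, and each guard mentions, a constant number of coins. The constant depends on $\eps$.
\end{corollary}

\begin{proof}
The gap instance for MAX SAT has arity two, so it suffices to show that every Boolean instance of arity at most two has a symmetric optimal solution. This is the well-known half-integrality of the relaxation \cite{HHS84}. Identify $y_v$ with the probability of 1. The objective is linear on each cell cut out of the unit cube by the hyperplanes $y_v=y_{v'}$ and $y_v+y_{v'}=1$, so it is maximized at a vertex of a cell. A vertex has no coordinate $s\notin\{0,\frac12,1\}$, since the coordinates equal to $s$ and those equal to $1-s$ could then be perturbed by opposite amounts. Finally, a distribution on two bits with uniform marginals is unchanged by flipping both, and the case of a constant bit is immediate.
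\end{proof}

\section{Conclusions}
\label{sec:conc}

Our lower bounds concern implicit instances only, and they say nothing new about formulas that are written out. They also lose an $\eps$ in the Yes case. It would be interesting to know whether $\frac34$ is still the threshold when an implicit formula is promised to be satisfiable. Another question is the threshold of a general CSP on guarded instances. The proof of Theorem \ref{thm:coins} needs a symmetric LP solution, and we do not know whether the LP ratio is the right answer for every CSP in that model. Finally, the number of samples in Lemma \ref{lem:solve} is exponential in a power of $1/\eps$. For MAX SAT, perhaps a local version of the greedy algorithm can reach $\frac34-\eps$ with a number of samples polynomial in $1/\eps$.

\end{document}
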